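# Hardness of Inference Despite a Small Second Eigenvalue: Straight Simulation in Belief Networks with Deterministic Nodes

Claude

*Autonomous unpublished manuscript*

### Abstract

Straight simulation, or systematic-scan Gibbs sampling, estimates posterior probabilities in a belief network by updating the nodes in a fixed order. Dagum and Horvitz describe its convergence through the second eigenvalue $\lambda_1$ of the transition matrix. We ask whether any algorithm can turn a bound on $\lambda_1$ into efficient inference. We study binary networks whose roots are fair coins and whose other nodes are deterministic gates. The simulation updates the roots, recomputes the gates, and moves among the instantiations consistent with the evidence. For every fixed $\lambda>0$ we prove that, unless NP = RP, no randomized polynomial-time algorithm estimates $\Pr[x|e]$ within absolute error $1/3$ on all such networks with $\lambda_1\le\lambda$. This holds even when a consistent starting instantiation is supplied. Without any complexity assumption, algorithms that only evaluate the network need $2^{m^c}$ evaluations in the worst case, where $m$ is the number of roots and $c>0$ is a constant. The condition $\lambda>0$ is sharp, because one sweep gives an exact sample when $\lambda_1=0$. We do not prove hardness for networks with strictly positive probability tables.

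# 1 Introduction

Exact and approximate inference in belief networks are both NP-hard [Cooper, 1990, Dagum and Luby, 1993]. Analyses of simulation algorithms therefore bound the running time in terms of some further parameter of the network. Dagum and Horvitz [1993] gave such bounds, through a Bayesian stopping rule, for logic sampling, likelihood weighting, and randomized approximation schemes. For independent samples, later work produced stopping rules that need no prior and are optimal within a constant factor [Dagum et al., 2000, Huber, 2017].

The one algorithm in their study that the stopping rule does not cover is *straight simulation* [Pearl, 1987]. For this algorithm, Section 7.2 of their paper bounds the distance from stationarity by a power of the second eigenvalue $\lambda_1$. Their running-time bound is then obtained for a variant with a random order of updates, a change that they attribute to ease of analysis. It is natural to try to extend the bound to the fixed order, with $1/(1-\lambda_1)$ as the parameter.

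We show that no such extension exists for networks with deterministic nodes, unless NP = RP. The obstacle is computational, so it applies to every inference algorithm. On networks for which the error of straight simulation eventually shrinks by any prescribed constant factor per sweep, it is hard to distinguish a posterior probability of zero from one close to one.

The proof has two parts. In Section 4 we hide a satisfiability problem in a Markov process whose slow behavior leaves no mark on its eigenvalues. This depends on exact cancellation, so an approximate implementation of the process would not suffice. In Section 5 we give a general method that converts a product of efficiently computable random swaps into a single sweep over binary nodes, with control of every eigenvalue. Section 6 draws the consequences for simulation algorithms.

# 2 Belief Networks and Straight Simulation

A *circuit network* has root nodes $Z_1,\dots,Z_m$, which are independent fair bits. Every other node is a Boolean function of at most two parents. The evidence $e$ is that a designated node $E$ equals 1, and the hypothesis $x$ is that a designated node $X$ equals 1. An instantiation of the roots is *feasible* if it gives $E=1$. The posterior distribution is uniform on the set $\mathcal F$ of feasible instantiations.

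Straight simulation draws each root in turn from its distribution given the evidence and the other roots. Deterministic nodes are recomputed and are not sampled. Equivalently, we eliminate the gates and regard $E$ as a child of the roots.

We add binary strings modulo 2. For a set $\mathcal F$ of strings and a nonzero vector $\Delta$, let $H_\Delta$ be the following transition matrix on $\mathcal F$. If $z+\Delta\in\mathcal F$, move from $z$ to $z+\Delta$ with probability $1/2$. Otherwise, stay at $z$. With $\mathbf e_i$ denoting a unit vector, the *sweep* of $\mathcal F$ is

$$P=H_{\mathbf e_1}H_{\mathbf e_2}\cdots H_{\mathbf e_m}.$$

This is the transition matrix of one cycle of straight simulation.

For a stochastic matrix $K$, let $\lambda_1(K)$ be the largest modulus among the eigenvalues that remain after one copy of the eigenvalue 1 is removed. The matrix $P$ is doubly stochastic, so $\lambda_1(P)<1$ implies that it is irreducible and aperiodic on $\mathcal F$.

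# 3 Eigenvalue Analysis of Convergence

The distance from stationarity used by Dagum and Horvitz is

$$\phi_t=\max_{z,z'\in\mathcal F}\left|\frac{P^t(z,z')}{\Pr[z'|e]}-1\right|.$$

We always have $\phi_t^{1/t}\to\lambda_1(P)$. This asymptotic rate is a standard measure for comparing Gibbs samplers [Roberts and Sahu, 1997].

For a reversible process on $\mathcal F$, such as simulation in random order, we also have $\phi_t\le2^m\lambda_1^t$ [Sinclair and Jerrum, 1989]. Given a feasible start, an inverse-polynomial gap $1-\lambda_1$ then yields absolute-error inference in polynomial time. For nonreversible processes, the same conclusion holds with the second singular value in place of $\lambda_1$ [Fill, 1991].

Eigenvalues alone do not control the mixing of general nonreversible processes. Mehta and Schulman [2020] constructed doubly stochastic matrices of order $M$ with $\lambda_1=0$ and conductance at most $M^{-1/2}$. Their example is the closest precedent for ours. It concerns unrestricted matrices, however, and Gibbs samplers have much more structure:

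- If one scan of a Gibbs sampler has a positive spectral gap, then every scan does [Chlebicka et al., 2025]. See [Kwon et al., 2026] for extensions.
- The order of updates can change the mixing time by polynomial factors [Roberts and Rosenthal, 2015, He et al., 2016].
- On finite spaces, the mixing times of all scans are polynomially related, up to the logarithm of the smallest state probability [Gaitonde and Mossel, 2024].

The last comparison starts from a bound on a mixing time or an operator norm. We determine what a bound on $\lambda_1$ implies about the complexity of inference.

**Theorem 3.1** *Fix $\lambda\in(0,1)$. There is a polynomial-time algorithm that converts a Boolean circuit $\Phi$ with $n\ge2$ inputs into a circuit network, an order of its roots, and a feasible instantiation $z^\circ$, with the following properties.*

1. *If $\Phi$ has at most one satisfying assignment, then $\lambda_1(P)\le\lambda$.*
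2. *If $\Phi$ has no satisfying assignment, then $\Pr[x|e]=0$. If it has exactly one, then $\Pr[x|e]\ge1-2^{-n}$.*
3. *The number $m$ of roots depends only on $n$ and $\lambda$, and is polynomial in $n$. The string $z^\circ$, and the values of $E$ and $X$ at any instantiation, can be computed from $n^{O(1)}$ evaluations of $\Phi$, with no other access to $\Phi$.*

Throughout the proof, *efficient* means computed by a circuit that can be built in time polynomial in $n$ and that may use $\Phi$ as a gate. Sets of strings are given by efficient membership tests. A *dyadic* number is one with polynomially many binary digits.

# 4 A Process That Conceals Its Slow Convergence

## 4.1 Overview

The eigenvalues of a matrix are determined by the weights of its closed walks. We build a process from cyclic counters that run at geometrically decreasing speeds. Each counter has a second loop whose weight cancels that of the first. The cancellation requires negative entries, but these entries are exponentially small. Rare random restarts make all entries nonnegative. Restarts contribute a matrix with identical rows, which leaves the nontrivial eigenvalues unchanged [Brauer, 1952].

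We then realize this process exactly by random swaps. A satisfying assignment of $\Phi$ serves as the only entrance to the counters.

## 4.2 A Nilpotent Matrix

Let $k=2n+3$. Let $\ell\ge4$ be a power of two, to be fixed in Section 4.4, and put $\eta=2^{1-\ell/2}$.

Our alphabet has *plain* letters $0,\dots,\ell-1$ and *primed* letters $1',\dots,(\ell-1)'$. To *advance* a plain letter, add one modulo $\ell$. To advance $i'$, replace it by $(i+1)'$. The letter $(\ell-1)'$ cannot be advanced.

Define a matrix $A$ on the alphabet. It has entry 1 for each advance of a plain letter, entry 2 for each advance of a primed letter, and

$$A(0,1')=\eta,\qquad A((\ell-1)',0)=-\eta.$$

All other entries are zero. Let $D$ be the diagonal projection onto the plain letters. Starting from the $1\times1$ matrix $N_0=0$, put

$$N_j=\tfrac12\left(A\otimes I+D\otimes N_{j-1}\right),\qquad N=N_k.$$

Thus $N$ is indexed by the set $B$ of words of length $k$. Let $C\subset B$ be the set of words with only plain letters. Let $N^+$ be the matrix obtained when $\eta$ is replaced by zero.

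Add a state $\bot$. For a matrix $M$ on $B$, let $\widehat M$ be its extension to $B\cup\{\bot\}$ in which $\bot$ is absorbing and every row sums to one.

Let $f(\alpha)$ be the position of the first primed letter of the word $\alpha$. Let $j(u)$ be the position of the first 1 in $u\in\{0,1\}^k$. In either case the value is $k+1$ if there is no such position.

**Lemma 4.1** *The matrix $N$ is nilpotent, and the entries of $\widehat N-\widehat{N^+}$ have modulus at most $\eta$. From a word $\alpha$, the matrix $\widehat{N^+}$ draws a uniform $u$ and advances the letter in position $\min(j(u),f(\alpha))$, or moves to $\bot$ if that is impossible.*

Proof. The graph of $A$ has two simple cycles. Both have length $\ell$ and pass through the letter 0. Their weights are $1$ and $-\eta^22^{\ell-2}=-1$. Hence $\det(I-tA)=1$, and $A$ is nilpotent.

Suppose that $N_{j-1}$ is nilpotent, and choose a basis in which it is strictly triangular. Then $N_j$ is block triangular with diagonal blocks $A/2$, so it is nilpotent too.

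Unrolling the recursion gives

$$N=\sum_{j=1}^k2^{-j}\,D^{\otimes(j-1)}\otimes A\otimes I^{\otimes(k-j)}.$$

Each row of $N-N^+$ therefore has absolute sum at most $\eta$. In the row of $N^+$ for $\alpha$, a position $j<f(\alpha)$ advances with weight $2^{-j}$. The position $f(\alpha)$ advances with weight $2^{1-f(\alpha)}$, if it can. These weights are the probabilities that $j(u)=j$ and that $j(u)\ge f(\alpha)$. □

## 4.3 A Permutation with Short Cycles

A *word slot* is a tuple $(\alpha,u,b,r)$ with $\alpha\in B$, $u\in\{0,1\}^k$, and $b\in\{0,1\}^n$. The index $r$ takes $(4\ell)^k$ values if $\alpha\in C$, and one value otherwise.

When $b\ne0$, the *successor* of a word slot is obtained by advancing the letter in position $\min(j(u),f(\alpha))$, if that is possible, and keeping $u,b,r$. An advance does not change $f(\alpha)$. The slots with $b\ne0$ thus form disjoint cycles of length $\ell$ and disjoint paths of at most $\ell-1$ slots.

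Extend each of these paths by a new final slot, called a *sink slot*. Add further sink slots until their number reaches the next power of two. Regard each further sink slot, and each word slot with $b=0$, as a path with a single slot.

Let $p$ be the total number of paths, and put

$$s=\lceil\log_2p\rceil,\qquad v=p/2^s\in(\tfrac12,1],\qquad\beta=2^{-n}.$$

The paths, named by their first slots, form a disjoint union of $O(k)$ products of intervals. We can therefore number the paths consecutively, and likewise the sink slots, with efficient conversion in both directions.

Let $\Omega$ be the set of triples

$$(y,\ \text{slot},\ q),\qquad y\in\{0,1\}^n,\quad 0\le q<2^s,$$

in which either the slot is a sink slot or $\Phi(y)=1$. We write these triples as strings of length $d=O(n\log\ell)$. The *label* of a triple is the word $\alpha$ for a word slot, and $\bot$ for a sink slot. Fix any triple $o$ with label $\bot$.

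Define $S:\Omega\to\Omega$ as follows.

- If $\Phi(y)=0$ or $q\ge p$, the triple is fixed.
- Otherwise, if the slot has a successor, replace the slot by its successor.
- Otherwise, the slot ends a path, say path number $q'$. Replace the slot by the first slot of path $q$, and replace $q$ by $q'$.

A nontrivial orbit follows one cycle of slots, or alternates between two paths. Hence $S$ is an efficient permutation whose cycles have length at most $2\ell$. We also write $S$ for its transition matrix.

Suppose that $\Phi$ has exactly one satisfying assignment. Let $w(\alpha)$ be the number of triples with label $\alpha$, and let $\pi(\alpha)=w(\alpha)/|\Omega|$. These numbers do not depend on which assignment satisfies $\Phi$, and each $w(\alpha)$ is a power of two. For a matrix $M$ on $\Omega$, define a matrix on labels by

$$\overline M(\alpha,\gamma)=\frac1{w(\alpha)}\sum_{\omega\text{ with label }\alpha}\ \sum_{\omega'\text{ with label }\gamma}M(\omega,\omega').$$

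We write distributions as row vectors, and $\mathbf 1$ for the column of ones.

**Lemma 4.2** *If $\Phi$ has exactly one satisfying assignment, then $|\Omega|=2^{n+2s}v$ and $\pi(C)\ge1-2^{-n}$. Moreover, for some distribution $\nu$ on labels,*

$$\overline S=(1-v)I+v(1-\beta)\widehat{N^+}+v\beta\,\mathbf 1\nu. \tag{1}$$

Proof. The slots that end paths are the sink slots and a fraction $\beta$ of the word slots. Each sink slot occurs with $2^n$ values of $y$, and each word slot with one. Thus $|\Omega|=2^{n+s}p=2^{n+2s}v$.

Put $a=|C|\,2^n(4\ell)^k$. There are $2^ka$ slots with label in $C$, and at most $(2\ell)^k2^{k+n}\le a$ other word slots. At most $a$ of the slots with label in $C$ have $u=0$. Hence at most $2a$ paths were extended, and there are at most $4a$ sink slots. It follows that

$$1-\pi(C)\le\frac{a+4a2^n}{2^ka}\le2^{-n}.$$

Let $\nu$ be the distribution of the label of the first slot of a uniform path. Choose a uniform triple with a given label. With probability $1-v$ we have $q\ge p$, and the triple is fixed. Suppose that $q<p$.

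If the label is a word, then $b=0$ with probability $\beta$, and in that case the next label has distribution $\nu$. Otherwise the label moves according to $\widehat{N^+}$, by Lemma 4.1. If the label is $\bot$, then $\Phi(y)=1$ with probability $\beta$, and in that case the next label has distribution $\nu$. Otherwise it remains $\bot$. This proves Equation 1. □

## 4.4 Exact Realization by Random Swaps

**Definition 4.3** *A swap program on $\Omega$ is a polynomially long list of efficient involutions of $\Omega\times\{0,1\}^h$, where the $h$ extra bits are called scratch bits. To run it from $\omega$, draw the scratch bits uniformly, apply each involution in turn independently with probability $1/2$, and discard the scratch bits. The resulting transition matrix on $\Omega$ is its kernel.*

Kernels are doubly stochastic. The product of two kernels is a kernel, because we can run the programs in sequence with separate scratch bits. Their average is a kernel, because a further scratch bit can select which program acts.

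We first approximate a lazy step of $S$. The device of passing a token through one common site comes from the examples of [Roberts and Rosenthal, 2015, He et al., 2016].

**Lemma 4.4** *There is a swap program whose kernel $W$ has efficiently computable dyadic entries, each within $\ell\,2^{2-\ell}$ of the corresponding entry of $(1-1/\ell)I+S/\ell$.*

Proof. Let the scratch bits encode a number in $\{0,\dots,\ell-1\}$. Write a cycle of $S$ as $\omega_0,\dots,\omega_{c-1}$, beginning at its least element, and put $\omega_c=\omega_0$.

In stage $i=1,\dots,c$, use in turn the transpositions of $(\omega_0,0)$ with $(\omega_i,1),\dots,(\omega_i,\ell-1)$. We treat all cycles simultaneously, so the program has $2\ell(\ell-1)$ involutions.

Place a token on each pair $(\omega_i,j)$. Suppose that at least one transposition is applied in every stage. The first one applied in stage $i$ deposits at $\omega_i$ a token that began at $\omega_{i-1}$. All later ones in that stage exchange tokens that began at $\omega_i$. Thus exactly one of the $\ell$ tokens at each element moves to the next element of the cycle.

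The supposition fails with probability at most $2\ell\cdot2^{1-\ell}$, which gives the error bound. The exact entries are obtained by multiplying polynomially many dyadic matrices of order at most $2\ell^2$. □

The next lemma lets us add small corrections of either sign. Let $\Pi$ be the matrix on $\Omega$ whose rows are uniform.

**Lemma 4.5** *Let $Y$ be a matrix on $\Omega$ with efficiently computable dyadic entries of modulus at most $2^{-3d-5}$. We can construct a swap program with the following property. If the rows and columns of $Y$ sum to zero, then its kernel is $(1-\delta)I+\delta\Pi+Y$ for some $\delta\in[0,1]$.*

Proof. The scratch bits supply a layer in $\{0,1,2,3\}$, three uniform strings $a,b,c\in\{0,1\}^d$, and a random threshold. The program does nothing unless $a,b,c\in\Omega$. In that case, the threshold makes it active with probability

$$\tfrac12+2^{3d+4}\,Y(a,b)\,[c=o]. \tag{2}$$

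When active, it uses the transposition of $(a,0)$ with $(c,2)$, followed by the transposition of $(b,1)$ with $(c,2)$.

Put $g=\mathbf e_{(a,0)}-\mathbf e_{(c,2)}$ and $h=\mathbf e_{(b,1)}-\mathbf e_{(c,2)}$, regarded as real vectors. Since $g^Th=1$, the two random transpositions have transition matrix

$$(I-\tfrac12gg^T)(I-\tfrac12hh^T)=I-\tfrac12gg^T-\tfrac12hh^T+\tfrac14gh^T.$$

For $c=o$, the only part of this expression that depends on both $a$ and $b$ is $\frac14\mathbf e_{(a,0)}\mathbf e_{(b,1)}^T$. All other parts vanish when summed against $Y(a,b)$. The initial layer is 0 with probability $1/4$, and each triple $a,b,c$ has probability $2^{-3d}$. The second term of Equation 2 therefore contributes exactly $Y$ to the kernel.

With only the first term, the kernel is invariant under every permutation of $\Omega$. It is therefore $(1-\delta)I+\delta\Pi$ for some $\delta\ge0$. It moves a given element with probability at most $\frac32\cdot2^{-d}$, so $\delta\le3\cdot2^{-d}\le1$. □

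We now choose $\ell$ so that

$$2\eta+\ell\,2^{2-\ell}\le2^{-3d-5}. \tag{3}$$

Since $d=O(n\log\ell)$, we can take $\ell=O(n^2)$.

**Theorem 4.6** *There is a swap program on $\Omega$ whose kernel $K$ satisfies $\lambda_1(K)\le1/2$ whenever $\Phi$ has at most one satisfying assignment.*

Proof. Under the hypothesis, the triples with a given label are parameterized by a full binary cube. The coordinates are $(u,b,r,q)$ for a word. They are $y$, the sink number, and $q$ for $\bot$. Flipping each coordinate with probability $1/2$ is a swap program. Its kernel $\Gamma$ draws a uniform triple with the current label.

Define

$$M=\frac{v(1-\beta)}{\ell}\left(\widehat N-\widehat{N^+}\right),\qquad Y_1(\omega,\omega')=\frac{M(\alpha,\gamma)-(\pi M)(\gamma)}{w(\gamma)},$$

where $\alpha$ and $\gamma$ are the labels of $\omega$ and $\omega'$. For every $\Phi$, we use the values of $w$ and $\pi$ from the case of one satisfying assignment.

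The entries of $Y_1$ have modulus at most $2\eta$. They are dyadic, because $w(\gamma)$ and $v/|\Omega|$ are powers of two by Lemma 4.2. They are also efficiently computable. For a word $\gamma$, the sum $(\pi M)(\gamma)$ has at most $k$ nonzero terms. For $\bot$, we have

$$(\pi M)(\bot)=-\sum_{\alpha,\gamma\in B}\pi(\alpha)M(\alpha,\gamma).$$

The nonzero terms fall into $O(k)$ groups of equal terms, according to the position changed, the sign, and whether $\alpha\in C$. The size of each group is found by counting letter by letter.

Apply Lemma 4.5 to

$$Y=Y_1+(1-1/\ell)I+S/\ell-W,$$

as Equation 3 permits. Let $K_1$ be $\Gamma$ times the average of $W$ and the resulting kernel. We take $K=K_1^{4\ell}$.

If $\Phi$ is unsatisfiable, the only label is $\bot$. Then $\Gamma=\Pi$, so $K=\Pi$.

Suppose that $\Phi$ has one satisfying assignment. The rows of $M$ sum to zero, so both the rows and the columns of $Y_1$ sum to zero. The same holds for $Y$, since $S$ and $W$ are doubly stochastic. Hence $K_1=\Gamma J$, where

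$$J=\Big(1-\frac\delta2-\frac1{2\ell}\Big)I+\frac1{2\ell}S+\frac\delta2\Pi+\frac12Y_1.$$

The nonzero eigenvalues of $\Gamma J$ are those of $\overline J$, with multiplicity. Equation 1 and the identity $\overline{Y_1}=M-\mathbf 1\pi M$ give

$$\overline J=\Big(1-\frac\delta2-\frac v{2\ell}\Big)I+\frac{v(1-\beta)}{2\ell}\widehat N+\mathbf 1\nu'$$

for some row vector $\nu'$.

Consider the action of $\overline J$ on functions modulo constants. The last term acts as zero. By Lemma 4.1, $\widehat N$ has the eigenvalue 1 once, on the constants, and all its other eigenvalues vanish. Every nontrivial eigenvalue of $\overline J$ therefore equals

$$1-\frac\delta2-\frac v{2\ell}\ \in\ \Big[0,\ 1-\frac1{4\ell}\Big].$$

Thus $\lambda_1(K)\le(1-1/(4\ell))^{4\ell}<1/2$. □

# 5 From Swap Programs to Straight Simulation

A swap program may change many bits at once and may change a bit many times. A sweep changes one bit at a time and visits each bit once. We remove these differences in turn.

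A *decoding* from one set onto another is an efficient map that has fibers of equal size and an efficient right inverse. A decoding carries the uniform distribution to the uniform distribution.

## 5.1 Replacing Involutions by Fixed Vectors

For each involution, we choose an encoding of the state in which that involution flips a single bit. We pass between encodings by writing the new one and erasing the old one, as in reversible computation [Bennett, 1973]. The current encoding is selected by a cube of control bits, because a cube can be resampled exactly.

**Lemma 5.1** *Given a swap program on $\Omega$ with kernel $K$, we can efficiently construct a set $\mathcal G$ of strings of even weight, a decoding $\mathcal G\to\Omega$, and nonzero vectors $\Delta_1,\dots,\Delta_T$, each with at most four ones, such that on $\mathcal G$*

$$\lambda_1(H_{\Delta_1}\cdots H_{\Delta_T})=\lambda_1(K).$$

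Proof. Add a scratch bit that every involution flips, so that no involution has a fixed point. At both ends of the program, insert a flip of each scratch bit. Let $\Omega'$ be the state space including the scratch bits, and let $\sigma_1,\dots,\sigma_R$ be the resulting involutions. The product of the matrices $(I+\sigma_t)/2$ is the tensor product of $K$ with a uniform resampling of the scratch bits. It has the same nonzero eigenvalues as $K$.

*Encodings.* For $\omega\in\Omega'$, let

$$G_t(\omega)=\big(\min(\omega,\sigma_t\omega),\ [\omega>\sigma_t\omega]\big).$$

We can efficiently recover $\omega$ from $G_t(\omega)$. The string $G_t(\sigma_t\omega)$ differs from $G_t(\omega)$ exactly in the last bit. Let $G(\omega)$ be the concatenation of the *blocks* $G_1(\omega),\dots,G_R(\omega)$.

A *mask* is a set of places in this concatenation. We form a list of masks. Begin with block 1, listed twice. Add the places of block 2 one at a time, and then remove the places of block 1 one at a time. List block 2 a second time. Continue through all the blocks and back to block 1. Repeat the last mask until the length is a power of two, and then write the entire list twice. Call the result $M_0,\dots,M_{L-1}$.

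Every mask contains a complete block, and consecutive masks differ in at most one place. For each $t$ there is an index $j_t<L/2-1$ such that

$$M_j=M_{j+1}=\text{block }t\qquad\text{for }j=j_t\text{ and }j=j_t+L/2.$$

*Control bits.* Put $r=4L^2$. Rank the strings $c\in\{0,1\}^r$ from $0$ to $2^r-1$, first by weight and then lexicographically. Define

$$\operatorname{pos}(c)=\lfloor L\cdot\operatorname{rank}(c)/2^r\rfloor.$$

This efficient function takes each value in $\{0,\dots,L-1\}$ equally often. At most $2^r/\sqrt r=2^r/(2L)$ strings have any one weight. Flipping a bit therefore changes the rank by less than $2^r/L$, and the position by at most one.

An element of $\mathcal G$ consists of four parts:

- a string $c$;
- the unit vector that marks $j=\operatorname{pos}(c)$;
- the string $G(\omega)$, with all places outside $M_j$ set to zero;
- a bit that makes the total weight even.

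This is an efficient bijection between $\mathcal G$ and the pairs $(c,\omega)$. We test membership by decoding and encoding again. Below, each vector includes the parity bit if its weight would otherwise be odd.

*Moves.* Let $\tau_i$ flip $c_i$ and keep $\omega$. List the following vectors:

- the vector that flips $c_i$;
- for each $j<L-1$, the vector that flips $c_i$ and the marks $j$ and $j+1$;
- whenever $M_j\ne M_{j+1}$, the preceding vector together with the place at which these masks differ.

Every element of $\mathcal G$ differs from its image under $\tau_i$ by a listed vector. Conversely, two elements that differ by a listed vector agree on a complete block, so they are exchanged by $\tau_i$. The product of $H_\Delta$ over the list is therefore exactly $(I+\tau_i)/2$.

Let $f_t(c)$ indicate that $j_t<\operatorname{pos}(c)\le j_t+L/2$. Let $\tau_{i,t}$ flip $c_i$, and also apply $\sigma_t$ to $\omega$ if $f_t$ changes. Modify the list above so that, for $j=j_t$ and $j=j_t+L/2$, the vector also flips the last bit of block $t$. The same argument shows that the product over this list is $(I+\tau_{i,t})/2$.

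Run the lists for $\tau_{1,t},\dots,\tau_{r,t}$. They replace $(c,\omega)$ by

$$\big(c',\ \sigma_t^{f_t(c)+f_t(c')}\omega\big),$$

with $c'$ uniform. Since $f_t(c')$ is a fair bit, $\sigma_t$ is applied with probability exactly $1/2$. Next run the lists for $\tau_1,\dots,\tau_r$, which resample the control bits independently of $\omega$.

Doing this for $t=1,\dots,R$ gives the tensor product of $\prod_t(I+\sigma_t)/2$ with a uniform resampling of $c$. The nonzero eigenvalues are again unchanged. □

## 5.2 Replacing Vectors by Single Nodes

We can give each vector $\Delta_t$ its own node $b_t$ and represent the state as $r+\sum_tb_t\Delta_t$. A node whose vector is seldom usable would then be nearly frozen, and would create an eigenvalue near one. The next lemma repairs this defect.

**Lemma 5.2** *Given $\mathcal G$ and $\Delta_1,\dots,\Delta_T$ as in Lemma 5.1, we can efficiently construct a set $\mathcal F'$ and a decoding $\mathcal F'\to\mathcal G$ with the following property. If $\lambda_1(H_{\Delta_1}\cdots H_{\Delta_T})\le1/2$, then the sweep $P'$ of $\mathcal F'$ satisfies*

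$$\lambda_1(P')\le1-\frac1{2048\,T}.$$

Proof. The proof is in Part I of the Appendix. □

## 5.3 Reducing the Eigenvalue

The last step makes one sweep of a larger network perform many sweeps of a given network.

**Lemma 5.3** *Fix $\lambda\in(0,1)$. Given a set $\mathcal F'$ with sweep $P'$, and a polynomially bounded integer $R\ge1$, we can efficiently construct a set $\mathcal F$ and a decoding $\mathcal F\to\mathcal F'$ such that the sweep $P$ of $\mathcal F$ satisfies*

$$\lambda_1(P)\le\max\{\lambda,\ \lambda_1(P')^R\}.$$

Proof. The proof is in Part II of the Appendix. □

Proof of Theorem 3.1. Apply Lemmas 5.1 and 5.2 to the program of Theorem 4.6. Then apply Lemma 5.3 with $R\ge2048\,T\ln(1/\lambda)$. This gives property 1.

Let $E$ test membership in $\mathcal F$. Let $X$ test whether the instantiation is feasible and decodes to a triple with label in $C$. The posterior decodes to the uniform distribution on $\Omega$. If $\Phi$ is unsatisfiable, no triple has its label in $C$. If it has one satisfying assignment, Lemma 4.2 applies. This gives property 2.

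Obtain $z^\circ$ from $o$ through the right inverses of the decodings. All string lengths and list lengths in the construction depend only on $n$ and $\lambda$, and $\Phi$ occurs only as a gate. This gives property 3. □

# 6 Consequences for Simulation Performance

We say that an algorithm *succeeds* on a network if, given a feasible instantiation, it estimates $\Pr[x|e]$ within absolute error $1/3$ with probability at least $2/3$. This is a weak requirement. With independent posterior samples, a constant number of trials would meet it.

## 6.1 Arbitrary Algorithms

**Corollary 6.1** *Fix $\lambda>0$. If a randomized polynomial-time algorithm succeeds on every circuit network with $\lambda_1(P)\le\lambda$, then NP = RP.*

Proof. Valiant and Vazirani [1986] give a randomized polynomial-time transformation of formulas with two properties. An unsatisfiable formula remains unsatisfiable. A satisfiable formula with $n$ variables becomes uniquely satisfiable with probability $\Omega(1/n)$.

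Apply this transformation and then Theorem 3.1. Run the algorithm $O(n)$ times, each within its time bound, and accept if the median estimate exceeds $3/8$. An unsatisfiable input is accepted with exponentially small probability. A satisfiable input is accepted with probability $\Omega(1/n)$. Repetition gives NP ⊆ BPP, which implies NP = RP by self-reduction of satisfiability. □

## 6.2 Algorithms That Evaluate the Network

Logic sampling, basic likelihood weighting, and simulation of the roots in any order use a circuit network only by evaluating $E$ and $X$. For algorithms of this kind the lower bound is unconditional.

**Corollary 6.2** *Fix $\lambda>0$. There is $c>0$ such that the following holds for infinitely many $m$. Suppose that an algorithm has access only to a feasible start and to evaluations of $E$ and $X$, and that it succeeds on every circuit network with $m$ roots and $\lambda_1(P)\le\lambda$. Then it makes at least $2^{m^c}$ evaluations in the worst case.*

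Proof. Suppose that the algorithm makes at most $t$ evaluations. By Theorem 3.1, we can run it using at most $(t+1)n^{O(1)}$ calls to $\Phi$.

Compare the run for the identically false function with the run for the function that accepts only $y$. With the same random bits, the runs agree unless the first run evaluates $\Phi$ at $y$. For some $y$, this has probability at most $(t+1)n^{O(1)}2^{-n}$. Success on both networks requires this probability to be at least $1/3$. Thus $t\ge2^n/n^{O(1)}$ for large $n$, while $m=n^{O(1)}$. □

In particular, for circuit networks, the run length $T$ in Corollary 8.3 of [Dagum and Horvitz, 1993] cannot be replaced by a polynomial in $m$ and $1/(1-\lambda_1(P))$. No change of stopping rule, and no choice between one long run and many short runs, can restore such a bound.

## 6.3 The Case of a Zero Eigenvalue

For unrestricted Markov chains, slow mixing is compatible with $\lambda_1=0$. For straight simulation it is not.

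**Theorem 6.3** *If $\lambda_1(P)=0$, then the roots are independent given the evidence, and one sweep from any feasible instantiation gives an exact posterior sample.*

Proof. Each root is updated once, so a sweep returns to its start only if no root changes. Let $\mathsf H$ denote entropy under the posterior. Jensen's inequality gives

$$1=\operatorname{tr}P=\sum_{z\in\mathcal F}\prod_i\Pr[z_i|z_{-i},e]\ \ge\ \exp\Big(\mathsf H(Z)-\sum_i\mathsf H(Z_i|Z_{-i})\Big).$$

Expand $\mathsf H(Z)$ by the chain rule, beginning with any chosen root $Z_j$. Each term is at least the corresponding $\mathsf H(Z_i|Z_{-i})$, as in the usual proof of Han's inequality. Equality must therefore hold in every term. In particular, $\mathsf H(Z_j)=\mathsf H(Z_j|Z_{-j})$. Every root is thus independent of the others. □

Remark. Dagum and Horvitz assume nonzero conditional probabilities in their discussion of straight simulation. The slow convergence survives when every instantiation of the roots is given positive posterior probability.

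Give an infeasible $z$ the likelihood $\theta^{|z+z^\circ|}$, where $|\cdot|$ denotes Hamming weight. As $\theta\to0$, the sweep converges to a matrix that agrees with $P$ on $\mathcal F$. From an infeasible start, this limit copies $z^\circ$ one bit at a time until it enters $\mathcal F$, which happens within one sweep. Its additional eigenvalues are therefore zero. For small $\theta$, the second eigenvalue is at most $2\lambda$, while the posterior and the law of any prescribed number of sweeps from $z^\circ$ change arbitrarily little.

We have no polynomial bound on $\log(1/\theta)$. This argument therefore does not extend Corollary 6.1 to strictly positive networks.

# 7 Summary and Conclusions

When the order of updates is random, a bound on the second eigenvalue gives efficient absolute-error inference from a feasible start. We proved that, when the order is fixed, no positive constant bound does so for circuit networks unless NP = RP. A bound of zero forces independence. Randomizing the order is thus essential to an analysis that rests on eigenvalues alone. A general guarantee for the fixed order needs a stronger quantity, such as the conductance or the second singular value.

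Our networks are large, although of polynomial size, and they rely on exact cancellation and on deterministic nodes that are recomputed. We leave open whether the same hardness holds when every unobserved node is sampled and has a small, strictly positive probability table.

# Appendix

## Part I: One Update per Node

We prove Lemma 5.2. Write $K=H_{\Delta_1}\cdots H_{\Delta_T}$. Since $H_\Delta^2=H_\Delta$, we may repeat the last vector until $T$ is a power of two. This at most doubles $T$. For each $t$, fix a set $I_t$ of four places that contains the support of $\Delta_t$.

*Nodes.* In sweep order, the nodes are:

1. bits $b_1,\dots,b_T$;
2. a string $r$ with the same length as the strings of $\mathcal G$;
3. $\log_2T$ *index* nodes, which name an index $t$;
4. one *key* node;
5. 64 *lock* nodes, named by the strings of six bits.

Put $y=r+\sum_ib_i\Delta_i$. For the current index $t$, the *loose* nodes are $b_t$ and the four bits of $r$ in $I_t$. The *signature* of an instantiation has six bits: the four bits of $y$ in $I_t$, the parity of the index nodes, and the parity of those nodes of $b$ and $r$ that are not loose.

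The set $\mathcal F'$ consists of instantiations in three modes.

- *Running.* The key and all locks are off, and $y\in\mathcal G$.
- *Locked.* The key is off, exactly one lock is on, its name is the signature, and $y\in\mathcal G$.
- *Open.* The key is on and exactly one lock is on. The last two bits of its name agree with the signature. Writing the first four bits of its name into the places $I_t$ of $y$ gives an element of $\mathcal G$.

The decoded string $g$ is $y$ in the first two modes, and the overwritten string in the third. The *control state* consists of the mode, the index $t$, and, in the open mode, the four-bit residue $y+g$.

Each choice of $g$, control state, and $b$ determines exactly one element of $\mathcal F'$. Hence the map to $g$ is a decoding.

*One sweep.* The updates of $b$, $r$, and the index act as follows.

- In the running mode, the updates of $b$ move $g$ according to $K$. No bit of $r$ can change, because all strings of $\mathcal G$ have even weight. The index is resampled uniformly.
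- In the locked mode, every flip would change the signature, so nothing moves.
- In the open mode, only the loose nodes can change, and they are unconstrained. Thus $b_t$ and the residue become independent and uniform, while $g$ is fixed.

The key update then averages the locked state of index $t$ with the open state of index $t$ and residue zero. The lock updates average the running and locked states of index $t$.

The control state is therefore a Markov chain in its own right. Let $Q$ be its transition matrix. It has three properties.

1. From any state, it reaches the running mode in one sweep with probability at least $\frac1{16}\cdot\frac12\cdot\frac12=\frac1{64}$.
2. All running states have the same row.
3. From a running state, it reaches the open mode with a specified index in two sweeps with probability at least $1/(4T)$.

*Eigenvalues.* The joint law of the change in $b$, the new $g$, and the new control state does not depend on $b$. For $\xi\in\{0,1\}^T$, the functions

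$$(-1)^{\xi\cdot b}F(g,\text{control state})$$

therefore form an invariant space of $P'$. The space of all functions is the direct sum of these spaces.

Let $K_\xi$ be $K$ with each trajectory weighted by the sign $(-1)^{\xi\cdot(\text{change in }b)}$. Then $K_0=K$, and $|K_\xi|\le K$ entry by entry. On the space for $\xi$, the sweep acts as

$$K_\xi\otimes D_{\rm run}Q+I\otimes D_\xi Q.$$

Here $D_{\rm run}$ is the diagonal projection onto the running states. The matrix $D_\xi$ is the diagonal projection onto the locked states and the open states whose index has $\xi_t=0$. The other open states contribute zero, because they resample $b_t$.

Put $K_\xi$ in triangular form. The eigenvalues of $P'$ are then those of the matrices

$$V=(\mu D_{\rm run}+D_\xi)Q,$$

where $\mu$ ranges over the eigenvalues of $K_\xi$. In every case $|\mu|\le1$. We use the maximum absolute row sum as the norm.

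- If $\xi\ne0$, choose $t$ with $\xi_t=1$. Properties 1 and 3 give $\|V^4\|\le1-1/(256T)$.
- If $\xi=0$ and $|\mu|\le1/2$, property 1 gives $\|V^2\|\le1-1/128$.
- The remaining case is $\xi=0$ and $\mu=1$, which occurs once. Here $V=Q$. By properties 1 and 2, the rows of $Q^2$ share a common component of mass $1/64$. Hence $\lambda_1(Q)^2\le1-1/64$.

It follows that $\lambda_1(P')\le1-1/(1024T)$. Allowing for the initial doubling of $T$ proves the lemma. □

## Part II: Many Sweeps in One

We prove Lemma 5.3. Let the strings of $\mathcal F'$ have length $m'$. We first represent each bit by a group of bits, most of which can move at any time. We then distribute the repeated updates of a bit over distinct nodes.

*A redundant bit.* We use a balanced variant of the tribes function of [Ben-Or and Linial, 1985]. A *group* consists of $\rho=4^h$ ordered *windows* of $h$ bits each, and one *default* bit. Its size is $G=h\rho+1$.

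Let $\psi$ be the common value of the bits in the first constant window. If no window is constant, let $\psi$ be the default bit. Complementing every bit complements $\psi$, so $\psi$ is balanced. It is also monotone, so each of $\psi^{-1}(0)$ and $\psi^{-1}(1)$ is connected under single-bit flips.

Put $\epsilon=\lambda^2/2$. Choose the constant $h\ge5$ so that

$$8h^22^{-h}\le\epsilon\qquad\text{and}\qquad 2G\rho\,(1-2^{1-h})^{\rho-1}\le\epsilon. \tag{4}$$

Let $\mathcal F^*$ be the set of strings of $m'$ groups whose $\psi$-values form an element of $\mathcal F'$. A *round* updates each bit of one group once, in a fixed order. Form a schedule from $R$ sweeps of $\mathcal F'$ by replacing each update with a *visit* of $q$ rounds to the corresponding group. Let $U$ be the transition matrix of this schedule on $\mathcal F^*$.

*Eigenvalues of the schedule.* There are two kinds of visit. If both values of $\psi$ are feasible, one round makes the group exactly uniform, so its $\psi$-value becomes a fair bit. Otherwise, its $\psi$-value cannot change. The functions of the decoded state therefore form an invariant space $\mathcal L$, on which $U$ acts exactly as $(P')^R$.

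In a visit of the second kind, a round is an irreducible, aperiodic chain on one of the two fixed sets $\psi^{-1}(0)$ and $\psi^{-1}(1)$. Its stationary distribution is uniform. Let $U_0$ be the ideal schedule in which such visits resample exactly from that distribution. For a suitable $q=O(\log(2Rm'))$, the rows of $U-U_0$ have absolute sum at most $\epsilon$.

Since every group is visited, $U_0$ maps every function into $\mathcal L$. The action of $U$ on functions modulo $\mathcal L$ thus has norm at most $\epsilon$. Consequently

$$\lambda_1(U)\le\max\{\epsilon,\ \lambda_1(P')^R\}. \tag{5}$$

*One node for each update.* Let the schedule update the bits $i_1,\dots,i_m$ in this order. For $z\in\{0,1\}^m$, define $y(z)$ by

$$y_a=\sum_{t:\,i_t=a}z_t\pmod 2,$$

and put $\mathcal F=\{z:y(z)\in\mathcal F^*\}$. The linear map $y$ is onto and $\psi$ is balanced, so their composition is a decoding onto $\mathcal F'$. During a sweep of $\mathcal F$, the string $y$ follows the schedule exactly.

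For $\xi\in\{0,1\}^m$, the functions $(-1)^{\xi\cdot z}F(y(z))$ form an invariant space of $P$. The distinct spaces of this form give a direct sum decomposition, by Fourier expansion over the kernel of $y$.

If $\xi$ is constant on the occurrences of each bit in the schedule, this is the space of functions of $y$. There $P$ acts as $U$, and Equation 5 applies.

*The remaining spaces.* Otherwise, some bit $a$ has consecutive occurrences $t<t'$ with $\xi_t\ne\xi_{t'}$. On this space, $P^2$ takes the expectation of $F$ at the end of two runs of the schedule, multiplied by a sign. The sign changes whenever an update $j$ with $\xi_j=1$ flips its bit. We show that most trajectories cancel in pairs.

Consider the states in the second run, from just before update $t$ to just before update $t'$. Call the trajectory *good* if all these states satisfy the appropriate condition:

- if $a$ lies in a window, the other bits of that window include at least two zeros and two ones;
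- if $a$ is a default bit, at least two windows of its group are constant.

Neither condition involves bit $a$. At a state that satisfies the condition, and at each neighbor of that state, $\psi$ does not depend on bit $a$.

Given a good trajectory, complement bit $a$ in every state between updates $t$ and $t'$ of the second run. The same proposed flips are feasible as before, so the new trajectory has the same probability. It is good and has the same endpoint. Only the flip decisions at $t$ and $t'$ have changed, so its sign is opposite. The good trajectories therefore contribute zero. In the supremum norm, the norm of $P^2$ on this space is at most the largest probability of a trajectory that is not good.

To bound that probability, replace the first run by $U_0$, at a cost of at most $\epsilon$. Given the decoded state, the groups are then independent and uniform on their respective sets $\psi^{-1}(0)$ or $\psi^{-1}(1)$. This property holds again after every subsequent visit. During a visit, the group either remains uniform on its set or has some of its bits resampled uniformly. At every time in the second run, each group therefore has density at most 2 with respect to the uniform distribution.

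Between $t$ and $t'$, every other bit of the group of $a$ is updated exactly once.

If $a$ lies in a window, it suffices to check the condition at $h$ fixed times. Each check fails with probability at most $2\cdot2h\,2^{1-h}$.

If $a$ is a default bit, it suffices to check at $G$ fixed times. Each check fails with probability at most $2\rho(1-2^{1-h})^{\rho-1}$.

By Equation 4, the total is at most $\epsilon$ in either case. Thus $P^2$ has norm at most $2\epsilon=\lambda^2$ on each remaining space. Together with Equation 5, this proves the lemma. □

## References

[Ben-Or and Linial, 1985] Ben-Or, M. and Linial, N. (1985). Collective coin flipping, robust voting schemes and minima of Banzhaf values. In *Proceedings of the 26th Symposium on Foundations of Computer Science*, pages 408–416.

[Bennett, 1973] Bennett, C. (1973). Logical reversibility of computation. *IBM Journal of Research and Development*, 17:525–532.

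[Brauer, 1952] Brauer, A. (1952). Limits for the characteristic roots of a matrix IV: Applications to stochastic matrices. *Duke Mathematical Journal*, 19:75–91.

[Chlebicka et al., 2025] Chlebicka, I., Łatuszyński, K., and Miasojedow, B. (2025). Solidarity of Gibbs samplers: The spectral gap. *Annals of Applied Probability*. arXiv:2304.02109.

[Cooper, 1990] Cooper, G. (1990). The computational complexity of probabilistic inference using Bayesian belief networks. *Artificial Intelligence*, 42:393–405.

[Dagum and Horvitz, 1993] Dagum, P. and Horvitz, E. (1993). A Bayesian analysis of simulation algorithms for inference in belief networks. *Networks*, 23:499–516.

[Dagum et al., 2000] Dagum, P., Karp, R., Luby, M., and Ross, S. (2000). An optimal algorithm for Monte Carlo estimation. *SIAM Journal on Computing*, 29:1484–1496.

[Dagum and Luby, 1993] Dagum, P. and Luby, M. (1993). Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence*, 60:141–153.

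[Fill, 1991] Fill, J. (1991). Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. *Annals of Applied Probability*, 1:62–87.

[Gaitonde and Mossel, 2024] Gaitonde, J. and Mossel, E. (2024). Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136.

[He et al., 2016] He, B., De Sa, C., Mitliagkas, I., and Ré, C. (2016). Scan order in Gibbs sampling: Models in which it matters and bounds on how much. In *Advances in Neural Information Processing Systems 29*.

[Huber, 2017] Huber, M. (2017). A Bernoulli mean estimate with known relative error distribution. *Random Structures and Algorithms*, 50:173–182.

[Kwon et al., 2026] Kwon, Y., Jones, G., and Qin, Q. (2026). Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229.

[Mehta and Schulman, 2020] Mehta, J. and Schulman, L. (2020). Edge expansion and spectral gap of nonnegative matrices. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1909.12497.

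[Pearl, 1987] Pearl, J. (1987). Evidential reasoning using stochastic simulation of causal models. *Artificial Intelligence*, 32:245–257.

[Roberts and Rosenthal, 2015] Roberts, G. and Rosenthal, J. (2015). Surprising convergence properties of some simple Gibbs samplers under various scans. *International Journal of Statistics and Probability*, 5:51–60.

[Roberts and Sahu, 1997] Roberts, G. and Sahu, S. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *Journal of the Royal Statistical Society B*, 59:291–317.

[Sinclair and Jerrum, 1989] Sinclair, A. and Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 82:93–133.

[Valiant and Vazirani, 1986] Valiant, L. and Vazirani, V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93.
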